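# Second-Order Score Matching Suffices for Maximum Likelihood Training of Score-Based Diffusion ODEs

Claude

*Autonomous unpublished manuscript*

## Abstract

A score network defines an ODE whose likelihood can be evaluated exactly. Lu et al. (2022) bounded the KL divergence from the data to this model using uniform score errors of the first three orders and an assumed Hessian bound on the model's log-density. We show that the third order and the Hessian assumption are both unnecessary. If $A$ and $B$ are the time-integrated first- and second-order errors, then, apart from the mismatch of the prior, the KL divergence is at most $e^{A+B}-1-(A+B)$. For the standard linear forward processes, this holds in every dimension and for all data with a finite second moment. A refined form of the bound is optimal within a factor of two for all $A$ and $B$. As $A\to0$, the exact worst case is $e^B-1-B$. We also bound the KL divergence linearly by the mean-square errors of the first two orders. This requires the Jacobian error to be bounded but not small, and the constant has the optimal order in $B$.

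## 1. Introduction

Score-based generative models learn the score functions of a diffusion that turns data into noise (Song et al., 2020). The learned score can drive a reverse-time SDE or a deterministic ODE, called the ScoreODE. The ODE is a continuous normalizing flow (Chen et al., 2018), so it is the model used to report likelihoods.

For the SDE, the score matching loss bounds the KL divergence from the data (Song et al., 2021). Lu et al. (2022) identified an additional term for the ODE. They controlled it through the Fisher divergence, which led them to match scores of the first, second and third orders. Their bound assumes a uniform Hessian bound on the model's log-density. It also contains the norm of the data score, which grows with the dimension, and an exponential of the Jacobian of the true velocity. Later work avoided the third order for total variation, but left the corresponding question for KL open (Huang et al., 2025).

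In this paper, we determine how much likelihood can be lost when only two orders are matched. We never estimate the score of the model density. Instead, we push the data forward through the learned ODE and compare the result with the forward process. The KL divergence between the two satisfies a closed differential inequality. Its derivation uses only a *lower* bound on the Hessian of the true log-density, and Gaussian noising always provides one.

Solving this inequality gives an explicit bound, and high-dimensional examples show that it is sharp. We then pass from uniform errors to the mean-square errors that denoising score matching minimizes.

## 2. Score-Based Generative Models

### 2.1. Forward Processes and ScoreODEs

Let $q_t$, $0\le t\le T$, be the marginals of $dx_t=f(x_t,t)\,dt+g(t)\,dw_t$ in $\mathbb R^d$, and put $c_t=g(t)^2/2$. For a score model $s_\theta$, define
$$
h_q=f-c_t\nabla\log q_t,\qquad h_p=f-c_ts_\theta,\qquad e_t=s_\theta(\cdot,t)-\nabla\log q_t .
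$$
The ODE $\dot x=h_q$ has marginals $q_t$. The ScoreODE is $\dot x=h_p$, solved backward from the prior $\pi=\mathcal N(0,\sigma_T^2I)$, and its marginals are $p_t^{\rm ODE}$. Write $\bar p_t$ for its marginals when it starts from $q_T$ instead. Then
$$
\mathcal K(\theta):=D_{\rm KL}(q_0\,\|\,\bar p_0)
$$
measures the error due to the score model alone. Section 3.3 restores the prior.

The regularity conditions in Appendix A are assumed throughout. The only one that enters our main bound is
$$
\nabla^2\log q_t\succeq-\kappa_tI. \tag{1}
$$
It follows from the Lipschitz-score assumption of Lu et al., and for the usual forward processes it is automatic. By the **linear case** we mean that $q_t$ is the law of $\alpha_t\xi+\sigma_t\epsilon$. Here $\xi$ is any random vector with finite second moment, $\epsilon\sim\mathcal N(0,I)$ is independent of it, $\alpha,\sigma$ are positive $C^1$ functions, and
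$$
f(x,t)=\frac{\dot\alpha_t}{\alpha_t}x,\qquad c_t=\sigma_t^2\Big(\frac{\dot\sigma_t}{\sigma_t}-\frac{\dot\alpha_t}{\alpha_t}\Big)>0 .
$$
This covers the VE, VP and subVP processes started at a positive noise level. Since $\sigma_t^2\nabla^2\log q_t(x)=\operatorname{Cov}(\epsilon\mid x_t=x)-I$, we always take $\kappa_t=\sigma_t^{-2}$ in this case.

### 2.2. The Third-Order Bound

Let $\mathcal J_{\rm SM}=\int_0^Tc_t\,\mathbb E_{q_t}|e_t|^2dt$ and $D_{\rm F}(q\|p)=\mathbb E_q|\nabla\log(q/p)|^2$. Lu et al. (2022, Section 3) prove
$$
D_{\rm KL}(q_0\|p_0^{\rm ODE})\le D_{\rm KL}(q_T\|\pi)+\sqrt{\mathcal J_{\rm SM}}\,\Big(\int_0^Tc_tD_{\rm F}(q_t\|p_t^{\rm ODE})\,dt\Big)^{1/2}.
$$
Their Theorem 3.2 bounds the Fisher divergence by a function $U(t;\delta_1,\delta_2,\delta_3,C,q)$, provided that everywhere
$$
|e_t|\le\delta_1,\qquad\|\nabla e_t\|_F\le\delta_2,\qquad|\nabla\operatorname{div}e_t|\le\delta_3,\qquad\|\nabla^2\log p_t^{\rm ODE}\|_2\le C. \tag{2}
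$$
We keep only the first two of these conditions.

## 3. KL Divergence of ScoreODEs under Second-Order Score Matching

### 3.1. A Dimension-Free Bound

Let $\varphi(x)=e^x-1-x$ for $x\ge0$, and define
$$
\Psi(A,B)=\varphi\big(B+\varphi^{-1}(A^2/2)\big).
$$
Thus $\Psi(A,0)=A^2/2$ and $\Psi(0,B)=e^B-1-B$.

**Theorem 3.1** (Proof in Appendix D.1). *Suppose that $|e_t(x)|\le\delta_1(t)$ and $\|\nabla e_t(x)\|_F\le\delta_2(t)$ for all $x,t$. Set*
$$
A=\int_0^Tc_t\sqrt{\kappa_t}\,\delta_1(t)\,dt,\qquad B=\int_0^Tc_t\,\delta_2(t)\,dt .
$$
*Then*
$$
\mathcal K(\theta)\le\Psi(A,B)\le\min\big\{e^{A+B}-1-(A+B),\ \ e^BA^2+2\varphi(B)\big\}. \tag{3}
$$
*In the opposite direction, $D_{\rm KL}(p_0^{\rm ODE}\|q_0)\le\Psi\big(A+\sqrt{2D_{\rm KL}(\pi\|q_T)},\,B\big)$.*

For small errors, (3) is $(1+o(1))(A+B)^2/2$. In the linear case, it involves only the two errors and the noise schedule.

**Remark.** The theorem also covers linear processes with $\sigma_0=0$, provided $A,B<\infty$ and the ScoreODE trajectories extend continuously to time zero. Apply it on $[t,T]$, let $t\downarrow0$, and use the joint weak lower semicontinuity of KL.

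### 3.2. Optimality of the Bound

Say that a score model *has errors at most $(A,B)$* if the two integrals in Theorem 3.1 are at most $A$ and $B$.

**Theorem 3.2** (Proof in Appendix F). *Let $A>0$ and $B\ge0$.*

*(i) There are numbers $L_d(B)$, depending only on $d$ and $B$, with $L_d(B)\to e^B-1-B$ as $d\to\infty$ and with the following property. For every forward process in dimension $d\ge2$, the supremum of $\mathcal K$ over score models with errors at most $(A,B)$ is at least $L_d(B)$.*

*(ii) The supremum over dimensions, forward processes and such score models satisfies*
$$
\tfrac12\Psi(A,B)\ \le\ \tfrac12e^BA^2+\varphi(B)\ \le\ \sup\mathcal K\ \le\ \Psi(A,B).
$$
*Over linear processes alone, it is at least $A^2/2+\varphi(B)$. The examples for (ii) have $q_t\equiv\pi=\mathcal N(0,I)$.*

So $\Psi$ is exact at $B=0$ and in the limit $A\to0$, already for linear processes. Part (i) also shows that the second-order condition cannot simply be dropped. In high dimension, an arbitrarily small first-order error is compatible with a large loss of likelihood, whatever the data.

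### 3.3. The Gaussian Prior and the Fisher Divergence

Let $X_t$ and $X_t^*$ solve $\dot x=h_p$ and $\dot x=h_q$ from the same point $X_0\sim q_0$. Put $W=(\mathbb E|X_T-X_T^*|^2)^{1/2}$, and let $D_r$ be the Rényi divergence of order $r$.

**Proposition 3.3** (Proof in Appendix D.2).

*(a) For every $r>1$,*
$$
D_{\rm KL}(q_0\|p_0^{\rm ODE})\le\tfrac r{r-1}\mathcal K+D_r(q_T\|\pi).
$$
*In the linear case with $|\xi|\le R$, this gives*
$$
D_{\rm KL}(q_0\|p_0^{\rm ODE})\le\tfrac12\big(\sqrt{2\mathcal K}+\alpha_TR/\sigma_T\big)^2 .
$$

*(b) If $\nabla^2\log(q_T/\pi)\preceq LI$ with $L\ge0$, then*
$$
D_{\rm KL}(q_0\|p_0^{\rm ODE})\le D_{\rm KL}(q_T\|\pi)+\mathcal K+W\sqrt{D_{\rm F}(q_T\|\pi)}+\tfrac L2W^2 .
$$
*Under the hypotheses of Theorem 3.1, $W\le\sigma_TA$ in the linear case, and $W\le e^{L'T}\int_0^Tc_t\delta_1(t)\,dt$ whenever $h_q$ is $L'$-Lipschitz in $x$.*

Part (b) applies under the Lipschitz assumptions of Lu et al. Hence their KL guarantee needs neither $\delta_3$ nor $C$. If $C$ is retained, their Fisher divergence statement also survives the removal of $\delta_3$.

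**Corollary 3.4** (Proof in Appendix D.3). *Suppose that $\log p_t^{\rm ODE}$ is $C^2$, that $\|\nabla^2\log p_t^{\rm ODE}\|_2\le C$, and that $\|\nabla^2\log q_t\|_2\le C_q$. With $M=C+C_q$ and $K=D_{\rm KL}(q_t\|p_t^{\rm ODE})$,*
$$
D_{\rm F}(q_t\|p_t^{\rm ODE})\le2M\sqrt{2dK}+4MK .
$$
*Consequently, if $f$ and $\nabla\log q_t$ are Lipschitz in $x$ uniformly in $t$, conditions (2) without the third give $D_{\rm F}(q_t\|p_t^{\rm ODE})\le U(t;\delta_1,\delta_2,C,q)$. The function $U$ is independent of $\theta$ and increasing in $\delta_1,\delta_2$. When $q_T=\pi$, it tends to zero with these errors.*

Because of the square root, this Fisher bound need not be smaller than that of Lu et al. when $\delta_3$ is also small. None of our KL bounds uses it.

## 4. Bounding the KL Divergence by Training Objectives

Training controls averages under $q_t$ rather than suprema. In the linear case, define
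$$
\varepsilon_t=\Big(\sigma_t^{-2}\mathbb E_{q_t}|e_t|^2+\mathbb E_{q_t}\|\nabla e_t\|_F^2\Big)^{1/2},\qquad\eta=\int_0^Tc_t\varepsilon_t\,dt .
$$
The next theorem needs no uniform bound on $e_t$. Its uniform bound on $\nabla e_t$ affects only the constant.

**Theorem 4.1** (Proof in Appendix E). *In the linear case, suppose that $\|\nabla e_t\|_F\le\delta_2(t)$ everywhere, and let $B=\int_0^Tc_t\delta_2(t)\,dt$. Then*
$$
\mathcal K(\theta)\le\tfrac12(2e^B-1)^2\,\eta^2 . \tag{4}
$$
*More generally, if $\|\nabla e_t\|_2\le\ell_t\le\delta_2(t)$ everywhere and $\Lambda=\int_0^Tc_t\ell_t\,dt$, then*
$$
\mathcal K(\theta)\le\tfrac12\Big(2e^\Lambda-1+\tfrac12(B-\Lambda)e^{\Lambda/2}\Big)^2\eta^2 . \tag{5}
$$

In (5), only the spectral norm is exponentiated. By Cauchy–Schwarz,
$$
\eta^2\le\log\frac{\sigma_T\alpha_0}{\alpha_T\sigma_0}\cdot\Big(\mathcal J_{\rm SM}+\int_0^Tc_t\sigma_t^2\,\mathbb E_{q_t}\|\nabla e_t\|_F^2\,dt\Big).
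$$
Thus, as for the SDE, the KL bound is linear in the score matching losses.

We can also express $\eta$ through denoising objectives. The noise-prediction objective at time $t$ has excess risk $\mathcal E_1(t)=\sigma_t^2\mathbb E_{q_t}|e_t|^2$. Lu et al. (2022, proof of their Theorem 4.1) show that their second-order objective, with the first-order estimate frozen at $s_\theta$, has regression function $\nabla^2\log q_t+e_te_t^\top$. With their time weighting, its excess risk is therefore
$$
\mathcal E_2(t)=\sigma_t^4\,\mathbb E_{q_t}\|\nabla e_t-e_te_t^\top\|_F^2 .
$$

**Corollary 4.2.** *If also $|e_t|\le\delta_1(t)$, then (4) and (5) hold with $\eta$ replaced by*
$$
\int_0^T\frac{c_t}{\sigma_t^2}\Big[(1+\sigma_t\delta_1(t))\sqrt{\mathcal E_1(t)}+\sqrt{\mathcal E_2(t)}\Big]dt .
$$

This follows from the triangle inequality in $L^2(q_t)$ and $\|e_te_t^\top\|_F\le\delta_1(t)|e_t|$.

## 5. Related Work

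The closest work is Lu et al. (2022). Related KL identities appear in Albergo et al. (2023) and Wu and Zhang (2026), and Zheng et al. (2023) train diffusion ODEs with a second-order objective. For flow matching with loss $\varepsilon^2$, Su et al. (2025) prove a KL bound $A_1\varepsilon+A_2\varepsilon^2$. They assume a bounded gradient of the divergence, which is a third-order condition, and their constants are exponential in regularity bounds for the velocities and the data path.

Total variation guarantees are given by Li et al. (2024) from score and Jacobian errors, by Huang et al. (2024) from score errors and smoothness of the network, and by Liang et al. (2025) from errors of three orders. These papers also treat discretization, which we do not. Li et al. already show that small mean-square score error alone is insufficient. Huang et al. (2025) bound total variation by the Stein operator applied to the velocity error, and our Hellinger estimate in Appendix E is a variant of their argument. Total variation bounds do not control log-likelihood.

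Several of our tools come from elsewhere. The change of variables in Lemma C.1 is the computation behind the descent lemma for Stein variational gradient descent (Liu, 2017; Korba et al., 2020). For Gaussian measures it is the classical Carleman–Fredholm formula (Üstünel and Zakai, 2000); see Chen et al. (2026) for recent Gaussian divergence inequalities. Controlling a flow through exponential moments of its Gaussian divergence goes back to Cruzeiro (1983) and Ambrosio and Figalli (2009). Our optimization of those moments is the usual one for sub-gamma variables (Boucheron et al., 2013). Radial maps on packed balls are familiar extremal examples in quasiconformal theory (Astala et al., 2012). To our knowledge, the resulting likelihood bounds and their sharpness are new.

## 6. Example: 1-D Gaussian Data

We now show that the uniform Jacobian bound in Theorem 4.1 cannot be omitted, even if arbitrarily many orders are matched on average. Take $d=T=1$, $f=-x$, $c_t=\sigma_t=1$ and $q_t\equiv\mathcal N(0,1)$, so that $h_p=-e_t$.

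**Proposition 6.1.** *There is an absolute constant $c>0$ such that, for every $B\ge0$, the coefficient of $\eta^2$ in (4) cannot be replaced by a number smaller than $ce^{2B}$. Moreover, along some sequence of smooth score models, $\mathcal K\to\infty$ while $\sup_t\mathbb E_{q_t}|\partial_x^ke_t|^p\to0$ for all $k\ge0$ and $1\le p<\infty$.*

*Proof.* Choose a smooth $\chi$ with $0\le\chi'\le1$, $\chi(z)=0$ for $z\le-1$, and $\chi(z)=z$ for $z\ge1$. For $m\ge0$, let $e_t(x)=-B\chi(x-m-Bt)$. Then $|\partial_xe_t|\le B$ and, with $N\sim\mathcal N(0,1)$,
$$
\eta\le\int_0^\infty\big(\mathbb E[(\chi^2+\chi'^2)(N-s)]\big)^{1/2}ds<\infty .
$$
This bound is independent of $B$ and $m$.

If $X_0\ge m+1$, then $Z_t=X_t-m-Bt$ solves $\dot Z=B(Z-1)$. Hence the displacement $u(X_0)=X_1-X_0$ is at least $e^B-1$ when $X_0\ge m+2$. Change of variables and Gaussian integration by parts give
$$
\mathcal K=\mathbb E\big[\tfrac12u^2+u'-\log(1+u')\big]\ge\tfrac12(e^B-1)^2\,\mathbb P(N\ge m+2).
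$$
For $B\ge1$, the first claim follows by taking $m=0$. For $B<1$, use a constant error, which has $\mathcal K=\eta^2/2$.

For the second claim, take $m=\sqrt B\to\infty$. The lower bound on $\mathcal K$ diverges, whereas
$$
\sup_t\mathbb E_{q_t}|\partial_x^ke_t|^p\le C_{k,p}B^p\,\mathbb E\big[(1+|N|)^p\mathbf 1_{\{N\ge\sqrt B-1\}}\big]\to0 .\qquad\square
$$

## 7. Conclusion

Uniform errors of the first two orders control the likelihood of a ScoreODE, and $\Psi(A,B)$ gives the worst case within a factor of two. When the Jacobian error is bounded, mean-square errors of the same two orders suffice. For linear processes, neither result depends on the dimension or on smoothness of the data.

Our results concern the exactly solved ODE, and do not exclude practical benefits from third-order training. Our example for the term $e^BA^2$ uses a nonlinear drift. Whether that term is needed for linear processes when both $A$ and $B$ are large remains open.

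## Appendix A. Assumptions

**Assumption A.1.**

1. The function $g$ is continuous and nonzero. The fields $f,s_\theta$ and their spatial Jacobians are jointly continuous, and $|f(x,t)|\le C(1+|x|)$.
2. The density $q_t$ is positive and solves $\partial_tq_t=-\operatorname{div}(q_th_q)$. The functions $q,\partial_tq,\nabla q,\nabla^2q$ are jointly continuous, and $q_0$ has finite second moment.
3. Inequality (1) holds with a continuous $\kappa_t>0$.
4. The Jacobian $\nabla e_t(x)$ is bounded. All error bounds $\delta_1,\delta_2,\ell$ are bounded measurable functions of time.

The conditions on the forward process are automatic in the linear case.

We record some growth estimates. If $q$ is a positive $C^2$ density with $\nabla^2\log q\succeq-\kappa I$, Taylor's theorem gives
$$
\log q(x+y)\ge\log q(x)+y\cdot\nabla\log q(x)-\tfrac\kappa2|y|^2 . \tag{6}
$$
Exponentiating and integrating over $y$ yields
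$$
1\ge q(x)(2\pi/\kappa)^{d/2}\exp\big(|\nabla\log q(x)|^2/(2\kappa)\big).
$$
Also, (6) at $x=0$ bounds $\log q$ below by a quadratic. Together these show that $\log q$ grows at most quadratically and $\nabla\log q$ at most linearly. For $q_t$, the constants are uniform in $t$.

Hence $h_q$ and $h_p$ have linear growth. They generate global flows of $C^1$ diffeomorphisms, along which second moments stay bounded. These growth constants are used only to justify integrability.

## Appendix B. Instantaneous Change of KL Divergence

Let $\mathcal S_qv=\operatorname{div}v+v\cdot\nabla\log q$ be the Stein operator. Let $\Phi_t$ be the flow of $h_p$ from time $0$, and let $\mu_t$ be the law of $X_t=\Phi_t(X_0)$. The bijection $\Phi_T$ sends $q_0,\bar p_0,p_0^{\rm ODE}$ to $\mu_T,q_T,\pi$, respectively. Therefore
$$
\mathcal K=D_{\rm KL}(\mu_T\|q_T),\qquad D_{\rm KL}(q_0\|p_0^{\rm ODE})=D_{\rm KL}(\mu_T\|\pi). \tag{7}
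$$

**Lemma B.1.** *The function $K_t=D_{\rm KL}(\mu_t\|q_t)$ is finite and absolutely continuous, with*
$$
\dot K_t=c_t\,\mathbb E_{\mu_t}[\mathcal S_{q_t}e_t]. \tag{8}
$$
*The same holds with $p_t^{\rm ODE}$ in place of $\mu_t$.*

*Proof.* Along a trajectory of $h_p$, Liouville's formula and the equation for $q_t$ give
$$
\frac d{dt}\log\mu_t(X_t)=-\operatorname{div}h_p,\qquad\frac d{dt}\log q_t(X_t)=-\operatorname{div}h_q+(h_p-h_q)\cdot\nabla\log q_t .
$$
Since $h_p-h_q=-c_te_t$,
$$
\frac d{dt}\log\frac{\mu_t}{q_t}(X_t)=c_t(\mathcal S_{q_t}e_t)(X_t). \tag{9}
$$
The right side grows at most quadratically in $X_t$. Integrate from time $0$, where $\mu_0=q_0$, and apply Fubini's theorem. For $p_t^{\rm ODE}$, integrate from time $T$, where $\log(\pi/q_T)$ is $\pi$-integrable. $\square$

## Appendix C. Entropy Bounds for the Stein Operator

**Lemma C.1.** *Let $q$ be a positive $C^2$ density with $\nabla^2\log q\succeq-\kappa I$, and let $v$ be a $C^1$ field with $\|\nabla v\|_2\le\ell$. Suppose that $q$ and $\mu$ have finite second moments and $K=D_{\rm KL}(\mu\|q)<\infty$. Put $w=\kappa|v|^2+\|\nabla v\|_F^2$. Then*
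$$
\mathbb E_\mu[\mathcal S_qv]\le\ell K+\sqrt{2K\,\mathbb E_\mu w}, \tag{10}
$$
$$
\mathbb E_q[(\mathcal S_qv)^2]\le\mathbb E_qw . \tag{11}
$$
*If $\sqrt\kappa\,|v|\le a$ and $\|\nabla v\|_F\le b$ everywhere, then*
$$
\mathbb E_\mu[\mathcal S_qv]\le a\sqrt{2K}+b\big(e^{\varphi^{-1}(K)}-1\big). \tag{12}
$$

*Proof.* Whenever we divide by one of $K,\ell,a,b,\mathbb E_\mu w$ and it is zero, we replace it by a positive upper bound and pass to the limit. For $0\le x<1$, let
$$
\vartheta(x)=-x-\log(1-x)=\sum_{j\ge2}\frac{x^j}j\le\frac{x^2}{2(1-x)} .
$$

Fix $0<\lambda<1/\ell$. The map $x\mapsto x+\lambda v(x)$ is injective with positive Jacobian determinant, so
$$
\int q(x+\lambda v(x))\det(I+\lambda\nabla v(x))\,dx\le1 .
$$
For $j\ge2$ we have $|\operatorname{tr}((\nabla v)^j)|\le\|\nabla v\|_F^2\,\ell^{j-2}$. The power series of the logarithm then gives
$$
\log\det(I+\lambda\nabla v)\ge\lambda\operatorname{div}v-\frac{\vartheta(\lambda\ell)}{\ell^2}\|\nabla v\|_F^2 .
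$$
Combining these two inequalities with (6), we obtain
$$
\mathbb E_q\,e^{\lambda\mathcal S_qv-Q_\lambda}\le1,\qquad Q_\lambda:=\frac{\kappa\lambda^2}2|v|^2+\frac{\vartheta(\lambda\ell)}{\ell^2}\|\nabla v\|_F^2\le\frac{\lambda^2w}{2(1-\lambda\ell)} . \tag{13}
$$
The exponent grows at most quadratically, so it is $\mu$-integrable. The Donsker–Varadhan inequality $\mathbb E_\mu Z\le K+\log\mathbb E_qe^Z$ yields
$$
\mathbb E_\mu[\mathcal S_qv]\le(K+\mathbb E_\mu Q_\lambda)/\lambda . \tag{14}
$$
Choosing $1/\lambda=\ell+\sqrt{\mathbb E_\mu w/(2K)}$ proves (10).

For (11), average (13) over $v$ and $-v$, and use $\cosh z\ge1+z^2/2$:
$$
\frac{\lambda^2}2\mathbb E_q\big[(\mathcal S_qv)^2e^{-Q_\lambda}\big]\le\mathbb E_q[1-e^{-Q_\lambda}]\le\frac{\lambda^2\,\mathbb E_qw}{2(1-\lambda\ell)} .
$$
Divide by $\lambda^2/2$ and apply Fatou's lemma as $\lambda\to0$.

For (12), take $\ell=b$ and $k=\varphi^{-1}(K)$. Set
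$$
\lambda_1=\frac{\sqrt{2K}}a,\qquad\lambda_2=\frac{1-e^{-k}}b,\qquad\frac1\lambda=\frac1{\lambda_1}+\frac1{\lambda_2}.
$$
Then $\lambda\le\min(\lambda_1,\lambda_2)$. Since $\vartheta(x)/x$ is increasing, (14) gives
$$
\mathbb E_\mu[\mathcal S_qv]\le\Big(\frac K{\lambda_1}+\frac{\lambda_1a^2}2\Big)+\frac{K+\vartheta(\lambda_2b)}{\lambda_2}.
$$
The first term is $a\sqrt{2K}$. The second is $b(e^k-1)$, because $K+\vartheta(1-e^{-k})=(e^k-1)(1-e^{-k})$. $\square$

## Appendix D. Upper Bounds for Uniform Errors

### D.1. Proof of Theorem 3.1

Put $a_t=c_t\sqrt{\kappa_t}\,\delta_1(t)$ and $b_t=c_t\delta_2(t)$. By (8) and (12), almost everywhere,
$$
\dot K_t\le F_t(K_t),\qquad F_t(K):=a_t\sqrt{2K}+b_t\big(e^{\varphi^{-1}(K)}-1\big). \tag{15}
$$

We show that $\Psi$ provides a supersolution. For $A>0$, write $k_0=\varphi^{-1}(A^2/2)$ and $k=k_0+B$, so that $\Psi=\varphi(k)$. The function $(e^k-1)^2/\varphi(k)$ is increasing, since its derivative is $2e^k(e^k-1)(\sinh k-k)/\varphi(k)^2$. Therefore
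$$
\partial_B\Psi=e^k-1,\qquad\partial_A\Psi=(e^k-1)\frac{\sqrt{2\varphi(k_0)}}{e^{k_0}-1}\ge\sqrt{2\Psi}.
$$
For any $A_0>\sqrt{2K_0}$, the function $P_t=\Psi\big(A_0+\int_0^ta_s\,ds,\int_0^tb_s\,ds\big)$ thus satisfies $P_0>K_0$ and $\dot P_t\ge F_t(P_t)$.

Suppose that $K_{t_1}>P_{t_1}$, and let $t_0$ be the last earlier time of equality. On $[t_0,t_1]$, both functions take values in a compact subset of $(0,\infty)$, where $F_t$ is Lipschitz uniformly in $t$. Grönwall's inequality gives $K_{t_1}\le P_{t_1}$, a contradiction. Letting $A_0\downarrow\sqrt{2K_0}$, we find
$$
K_T\le\Psi\big(\sqrt{2K_0}+A,\,B\big). \tag{16}
$$
Since $K_0=0$, (7) gives $\mathcal K\le\Psi(A,B)$.

For the opposite direction, apply (12) to $-e_t$. It shows that $s\mapsto D_{\rm KL}(p^{\rm ODE}_{T-s}\|q_{T-s})$ satisfies (15) with time-reversed coefficients. Its initial value is $D_{\rm KL}(\pi\|q_T)$, so (16) gives the claim.

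Finally, $\varphi(A)\ge A^2/2$ implies $k_0\le A$, and hence $\Psi\le\varphi(A+B)$. Expanding the definition of $\Psi$ gives
$$
\Psi=\tfrac12e^BA^2+\varphi(B)+k_0(e^B-1).
$$
By the arithmetic–geometric mean inequality,
$$
k_0(e^B-1)\le A(e^B-1)\le\tfrac12e^BA^2+\cosh B-1\le\tfrac12e^BA^2+\varphi(B).
$$
This completes (3). $\square$

### D.2. Proof of Proposition 3.3

Let $\psi=\log(q_T/\pi)$. By (7), $D_{\rm KL}(q_0\|p_0^{\rm ODE})=\mathcal K+\mathbb E\,\psi(X_T)$.

(a) The Donsker–Varadhan inequality for $(r-1)\psi$ gives
$$
\mathbb E\,\psi(X_T)\le\frac{\mathcal K}{r-1}+D_r(q_T\|\pi).
$$
If $|\xi|\le R$, then $q_T$ is a mixture of translates of $\pi$ by vectors of length at most $\alpha_TR$. Convexity of $q\mapsto\int q^r\pi^{1-r}$ gives $D_r(q_T\|\pi)\le r\alpha_T^2R^2/(2\sigma_T^2)$. Now optimize over $r$.

(b) Take expectations in
$$
\psi(X_T)\le\psi(X_T^*)+\nabla\psi(X_T^*)\cdot(X_T-X_T^*)+\tfrac L2|X_T-X_T^*|^2,
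$$
and use $X_T^*\sim q_T$ and Cauchy–Schwarz. The bound on $W$ for Lipschitz $h_q$ is Grönwall's inequality. In the linear case, (1) gives
$$
\nabla h_q\preceq\Big(\frac{\dot\alpha_t}{\alpha_t}+\frac{c_t}{\sigma_t^2}\Big)I=\frac{\dot\sigma_t}{\sigma_t}I .
$$
Hence, almost everywhere,
$$
\frac d{dt}\frac{|X_t-X_t^*|}{\sigma_t}\le\frac{c_t|e_t(X_t)|}{\sigma_t}. \tag{17}
$$
Integration gives $W\le\sigma_TA$. $\square$

### D.3. Proof of Corollary 3.4

Write $q=q_t$, $p=p_t^{\rm ODE}$, $v=\nabla\log(p/q)$ and $F=\mathbb E_q|v|^2$. Then $\|\nabla v\|_2\le M$. Applying (10) with $\mu=q$ to $\pm v$ shows that $\mathbb E_q[\mathcal S_qv]=0$. Since $\mathcal S_pv=\mathcal S_qv+|v|^2$, we have $F=\mathbb E_q[\mathcal S_pv]$.

Now apply (10) with reference density $p$, $\mu=q$ and $\kappa=C$:
$$
F\le MK+\sqrt{2K(CF+dM^2)}\le MK+\tfrac12F+CK+M\sqrt{2dK}.
$$
Rearranging proves the inequality. To obtain $U$, bound $K$ by Theorem 3.1 and Proposition 3.3(b), applied on $[t,T]$. $\square$

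## Appendix E. Proof of Theorem 4.1

Let $\Lambda_t=\int_0^tc_s\ell_s\,ds$ and $V_t=\mathbb E_{\mu_t}[\sigma_t^{-2}|e_t|^2+\|\nabla e_t\|_F^2]$. By (8) and (10),
$$
\dot K_t\le c_t\big(\ell_tK_t+\sqrt{2K_tV_t}\big).
$$
Apply Grönwall's inequality to $\sqrt{2K_t+z}$ and let $z\downarrow0$. This gives
$$
\sqrt{2\mathcal K}\le\int_0^Tc_t\,e^{(\Lambda-\Lambda_t)/2}\sqrt{V_t}\,dt . \tag{18}
$$
It remains to replace $\mu_t$ by $q_t$ in the two terms of $V_t$.

**The first-order term.** We have $|e_t(X_t)|\le|e_t(X_t^*)|+\ell_t|X_t-X_t^*|$. Insert this in (17). Grönwall's and Minkowski's inequalities give $\|X_t-X_t^*\|_{L^2}\le\sigma_te^{\Lambda_t}\eta$. Therefore
$$
\sigma_t^{-1}\|e_t\|_{L^2(\mu_t)}\le\sigma_t^{-1}\|e_t\|_{L^2(q_t)}+\ell_te^{\Lambda_t}\eta . \tag{19}
$$

**The second-order term.** Let $\rho_t=(q_t\circ\Phi_t)\det\nabla\Phi_t=q_0\cdot\big((q_t/\mu_t)\circ\Phi_t\big)$. By (9),
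$$
\partial_t\sqrt{\rho_t}=-\tfrac12c_t\big((\mathcal S_{q_t}e_t)\circ\Phi_t\big)\sqrt{\rho_t}.
$$
Change of variables, Minkowski's inequality and (11) give
$$
\|\sqrt{q_t}-\sqrt{\mu_t}\|_{L^2(dx)}=\|\sqrt{\rho_t}-\sqrt{\rho_0}\|_{L^2(dx)}\le\frac12\int_0^tc_s\|\mathcal S_{q_s}e_s\|_{L^2(q_s)}\,ds\le\frac\eta2 .
$$
Write $\sqrt{\mu_t}=\sqrt{q_t}+(\sqrt{\mu_t}-\sqrt{q_t})$ and multiply by $\|\nabla e_t\|_F\le\delta_2(t)$. The triangle inequality in $L^2(dx)$ yields
$$
\big(\mathbb E_{\mu_t}\|\nabla e_t\|_F^2\big)^{1/2}\le\big(\mathbb E_{q_t}\|\nabla e_t\|_F^2\big)^{1/2}+\tfrac12\delta_2(t)\eta . \tag{20}
$$

**Combining the estimates.** By (19) and (20),
$$
\sqrt{V_t}\le\varepsilon_t+\ell_te^{\Lambda_t}\eta+\tfrac12\ell_t\eta+\tfrac12(\delta_2(t)-\ell_t)\eta .
$$
In (18), these four terms contribute at most
$$
e^{\Lambda/2}\eta,\qquad2(e^\Lambda-e^{\Lambda/2})\eta,\qquad(e^{\Lambda/2}-1)\eta,\qquad\tfrac12(B-\Lambda)e^{\Lambda/2}\eta .
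$$
Their sum gives (5). Taking $\ell_t=\delta_2(t)$ gives (4). $\square$

## Appendix F. Proof of Theorem 3.2

### F.1. Radial Errors on Small Balls

Let $q$ be a positive continuous density on $\mathbb R^n$, $n\ge2$, and let $0<\rho<1$. Vitali's covering theorem provides finitely many disjoint closed balls, with centers $z_j$ and radii $\rho_j\le\rho$, such that their total $q$-mass is at least $1-\rho$ and $\log q$ oscillates by at most $\rho$ on each.

Define
$$
Y(z)=n\log\frac{\rho_j}{|z-z_j|}
$$
on the $j$th punctured ball, and $Y=0$ elsewhere. Under the uniform law on a ball, $e^{-Y}$ is uniform on $(0,1)$. Hence under $q$, the law of $Y$ converges to $\mathrm{Exp}(1)$ as $\rho\to0$.

Call $\nu\in C_c^\infty((0,\infty))$ a *profile* if $\nu\ge0$ and $|\nu'|\le1$, and put $\bar\nu=\max\nu$. Set
$$
u(z)=-\frac{\nu(Y(z))}n(z-z_j)
$$
on the $j$th punctured ball, and $u=0$ elsewhere. This field is smooth and compactly supported. With $\omega=(z-z_j)/|z-z_j|$, its Jacobian is $\nabla u=\nu'(Y)\,\omega\omega^\top-\frac{\nu(Y)}nI$. Thus
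$$
|u|\le\frac{\rho\bar\nu}n,\qquad\|\nabla u\|_F\le1+\frac{\bar\nu}{\sqrt n},\qquad\operatorname{div}u=\nu'(Y)-\nu(Y). \tag{21}
$$

The flow of $u$ preserves each ball, and $\dot Y=\nu(Y)$ along it. Let $\Theta_r$ be the flow of this scalar equation, and define
$$
\beta=\frac B{1+\bar\nu/\sqrt n},\qquad G_{\nu,\beta}(y)=\int_0^\beta(\nu-\nu')(\Theta_r(y))\,dr .
$$
For fixed $\nu$, this function is bounded and jointly continuous in $y\ge0$ and $\beta\in[0,B]$. It is also at least $-B$. If $q$ is $C^1$, every trajectory $z_r$ of $u$ satisfies
$$
-\int_0^\beta(\mathcal S_qu)(z_r)\,dr=G_{\nu,\beta}(Y(z_0))+\log\frac{q(z_0)}{q(z_\beta)}\ge G_{\nu,\beta}(Y(z_0))-\rho . \tag{22}
$$

Choose profiles $\nu_m$ with $\nu_m(y)=y-1/m$ on $[2/m,m]$. For fixed $y>0$ and large $m$,
$$
G_{\nu_m,B}(y)=(e^B-1)(y-1/m)-B .
$$
By Fatou's lemma, every positive random variable $Y_*$ satisfies
$$
\sup_\nu\mathbb E\,G_{\nu,B}(Y_*)\ge(e^B-1)\,\mathbb EY_*-B . \tag{23}
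$$

Below, $b\ge0$ is a smooth function supported in $(0,1)$ with integral one.

### F.2. Proof of Part (i)

Use the construction with $n=d$ and $q=q_0$. For small $\tau>0$, set
$$
e_t=-\frac{\beta\,b(t/\tau)}{\tau c_t}\,u .
$$
By (21), this model has errors at most $(A,B)$ once $\rho$ is small, uniformly in $\tau$. By (8),
$$
\mathcal K=-\beta\int_0^1b(s)\,\mathbb E\big[(\mathcal S_{q_{\tau s}}u)(X_{\tau s})\big]ds .
$$
The path $s\mapsto X_{\tau s}$ has velocity $\tau h_q+\beta b(s)u$. As $\tau\to0$, it converges to the trajectory of $\beta b(s)u$. The function $\mathcal S_{q_t}u$ is bounded and jointly continuous. Dominated convergence and (22) give
$$
\lim_{\tau\to0}\mathcal K\ge\mathbb E_{q_0}G_{\nu,\beta}(Y)-\rho .
$$
Letting $\rho\to0$ shows that the supremum of $\mathcal K$ is at least
$$
L_d(B):=\sup_\nu\mathbb E\,G_{\nu,\,B/(1+\bar\nu/\sqrt d)}(Y_*),\qquad Y_*\sim\mathrm{Exp}(1).
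$$
For each fixed profile, $\beta\to B$ as $d\to\infty$. So (23) gives $\liminf_dL_d(B)\ge\varphi(B)$. Theorem 3.1 with $A\downarrow0$ gives $L_d(B)\le\varphi(B)$. $\square$

### F.3. Proof of Part (ii)

The first and last inequalities follow from (3). For the middle one, write $x=(x_1,z)\in\mathbb R\times\mathbb R^n$ and construct $u$ for the standard Gaussian $\gamma_n$. Take $T=3$, $c_t=1$, $q_0=\gamma_{n+1}$ and
$$
f(x,t)=-x+b(t-1)\,J(x),
$$
where $J$ is a smooth compactly supported field whose flow preserves $\gamma_{n+1}$. Then $q_t\equiv\gamma_{n+1}$, $\kappa_t=1$ and $h_q=b(t-1)J$.

For small $\rho$, let $A'=A-\beta\rho\bar\nu/n>0$ and
$$
e_t(x)=-A'b(t)\,(1,0)-\beta\,b(t-2)\,(0,u(z)).
$$
This model has errors at most $(A,B)$.

On $[0,1]$ it shifts $x_1$ by $A'$, so $K_1=A'^2/2$. On $[1,2]$ the error vanishes, so $K_2=K_1$. On $[2,3]$, equations (8) and (22) give
$$
\mathcal K\ge\tfrac12A'^2+\mathbb E_{\mu_2}G_{\nu,\beta}(Y)-\rho . \tag{24}
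$$
If $J=0$, the process is linear and $z\sim\gamma_n$ under $\mu_2$. Let $\rho\to0$, then $n\to\infty$, and apply (23) with $\mathbb EY_*=1$. This proves the lower bound $A^2/2+\varphi(B)$ for linear processes.

For the general bound, we choose $J$ to transfer the shift from $x_1$ to $Y$. In the $j$th punctured open ball, write $z=z_j+r\omega$ and define
$$
P(z)=\frac{\int_0^r\gamma_n(z_j+s\omega)\,s^{n-1}ds}{\int_0^{\rho_j}\gamma_n(z_j+s\omega)\,s^{n-1}ds},\qquad\zeta(z)=Q^{-1}(P(z)),
$$
where $Q(x)=\mathbb P(N>x)$ and $N\sim\mathcal N(0,1)$. The map $z\mapsto(\omega,\zeta)$ is a diffeomorphism onto $S^{n-1}\times\mathbb R$. Under $\gamma_n$ conditioned on the ball, $\zeta$ is standard normal and independent of $\omega$. The oscillation bound gives
$$
|Y+\log Q(\zeta)|\le\rho . \tag{25}
$$

Let $J$ fix $\omega$ and rotate the $(x_1,\zeta)$-plane. Choose its angular speed to be a smooth compactly supported function of $x_1^2+\zeta^2$, equal to a quarter turn per unit time when $x_1^2+\zeta^2\le1/\rho$. Extend $J$ by zero when $z$ is outside the punctured open balls. This field is smooth and compactly supported. Its flow preserves $\gamma_{n+1}$, because it rotates each circle in a standard Gaussian plane.

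On an event whose probability tends to one as $\rho\to0$, the flow on $[1,2]$ sends $(x_1,\zeta)$ to $(-\zeta,x_1)$. By (25), the law of $Y$ under $\mu_2$ therefore converges to that of
$$
Y_*=-\log Q(A+N).
$$
At $A=0$, the variable $Q(N)$ is uniform, so $\mathbb EY_*=1$. The Gaussian tail inequality $-Q'(x)/Q(x)\ge x$ gives $\frac d{dA}\mathbb EY_*\ge A$. Hence $\mathbb EY_*\ge1+A^2/2$.

In (24), let $\rho\to0$, then $n\to\infty$, and apply (23). We conclude that
$$
\sup\mathcal K\ge\tfrac12A^2+(e^B-1)\big(1+\tfrac12A^2\big)-B=\tfrac12e^BA^2+\varphi(B).\qquad\square
$$
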